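# Speed Limits for Dynamic Constrained Optimization in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a trajectory must move to remain feasible and nearly optimal in a large time-varying program. The program has $n$ variables and proportionally many linear constraints, its coefficients are smooth Gaussian functions of time, and $n\to\infty$. For a linear objective, the optimal point moves a distance of order $\tau^{2/3}$ in time $\tau$, even when the data are sinusoids. The least speed compatible with an optimality gap $\varepsilon$ is of order $\varepsilon^{-1/6}$, and the lower bound includes trajectories that know the future. The prediction-correction interior point method with a logarithmic barrier moves at speed $\varepsilon^{-1/4}$. Adding one exponential term to the barrier makes the method optimal up to a constant. We also determine how these laws change with the modulus of strong convexity.

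## I. Introduction

When the data of a convex program change with time, its solution is a curve, and an algorithm is a dynamical system that follows this curve. Fazlyab, Paternain, Preciado and Ribeiro [1], [2] gave such a system for inequality constraints. It applies prediction and Newton correction to a logarithmic barrier, and its error vanishes as the barrier parameter grows. In the target tracking problems that motivate the method, the state is the position of a team of agents and the vector field is their commanded velocity. The convergence theorem does not say how large this velocity becomes, or whether a slower trajectory could be equally accurate.

The available answers concern the worst case. Prediction-correction methods are usually analyzed under conditions that make the optimal trajectory Lipschitz or smoother [3]. With constraints, the Lipschitz bounds deteriorate with the modulus of strong convexity and the smallest singular value of the active constraint gradients [4]. Lipschitz continuity can fail altogether [5], and the active set can change exponentially often [6]. In convex body chasing, the best worst-case ratio between the length of a causal feasible trajectory and that of the shortest one is of order $n$ [7], [8]. These results do not give the price of accuracy in a typical large problem, where many constraints are active and the active set changes constantly.

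This paper finds that price for Gaussian programs with strong convexity modulus $m\in[0,1]$ (Section II). The following statements hold in the limit of large dimension, up to constant factors (Section III).

1. In time $\tau$ the optimal point moves a distance $\min\{\tau^{2/3},\tau/\sqrt m\}$. An exact formula is given in Theorem 1.
2. Every feasible trajectory with gap at most $\varepsilon$ has mean speed at least $(m+\varepsilon^{1/3})^{-1/2}$.
3. At gap $\varepsilon$, the method of [1] has speed $(m+\varepsilon^{1/2})^{-1/2}$.
4. The same method with a modified barrier attains the lower bound.

The last three statements form Theorem 2, which is the main result.

At a fixed time and with $m=0$, our model is the Gaussian case of Borgwardt's [9], whose optimal value is studied in [10], [11]. Scalar equations like (9) below are standard in high-dimensional regression [12]. We derive them by the Stein method of [13], [14], and an equation for the overlap of two estimators on shared data appears in [15]. Conditioning on a critical point before applying a Gaussian comparison follows [16]. The marginal stability of a point with as many active constraints as variables is familiar from jamming [17], and cubic laws for near-optimal solutions were predicted for combinatorial problems in [18]. To our knowledge, statements 1–4 are new.

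*Notation and Preliminaries.* The Euclidean norm of a vector and the Frobenius norm of a matrix are written $|\cdot|$. On $\mathbb R^p$ we use $\langle u,v\rangle=u^Tv/n$ and $\|u\|^2=\langle u,u\rangle$, so the adjoint of $A\in\mathbb R^{p\times n}$ is $A^*=A^T/n$. The vector $u_S$ equals $u$ on the index set $S$ and zero elsewhere. Scalar functions act entrywise, $y_\pm=\max\{\pm y,0\}$, and $G$ is a standard normal variable.

For a standard Gaussian vector $h$ we use the Poincaré inequality $\operatorname{Var}F(h)\le\mathbb E|\nabla F(h)|^2$ and two further facts.

**(S)** *Second-order Stein inequality* [13]. If $F:\mathbb R^n\to\mathbb R^n$ is Lipschitz, then
$$\mathbb E\big(h^TF(h)-\operatorname{div}F(h)\big)^2\le \mathbb E|F(h)|^2+\mathbb E|\nabla F(h)|^2 .$$

**(G)** *Gordon's inequality* [19]. Let $B$ be a $p\times d$ standard Gaussian matrix, let $\mathcal V$ be a nonempty closed subset of $\{\nu:\|\nu\|=1\}$, and let $a>0$. With probability at least $1-e^{-na^2/2}$,
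$$\min_{|\xi|=1}\max_{\nu\in\mathcal V}\langle\nu,B\xi\rangle\ \ge\ \mathbb E\max_{\nu\in\mathcal V}\langle\nu,h\rangle-\sqrt{d/n}-a .$$

## II. Problem Statement

Fix $m\in[0,1]$ and a horizon $T\ge1$. Let $A(t)\in\mathbb R^{p\times n}$ have rows $a_i(t)^T$, and let $x^\star(t)$ be a solution of
$$\min_{x\in\mathbb R^n}\ f_0(x,t):=\frac m2|x|^2-b(t)^Tx\qquad\text{s.t.}\quad a_i(t)^Tx\le1,\quad i=1,\dots,p. \tag{1}$$
The origin is always strictly feasible. The problem is strongly convex for $m>0$, as in [1], and is a linear program for $m=0$.

**Assumption 1.** The entries of $A(t)$ and $\sqrt n\,b(t)$ are independent copies of a fixed finite sum
$$\sum_j w_j\,(G_j\cos\Omega_jt+\tilde G_j\sin\Omega_jt),$$
where the $G_j,\tilde G_j$ are independent standard normals and $\sum_jw_j^2=\sum_jw_j^2\Omega_j^2=1$.

The simplest example is $A(t)=A_1\cos t+A_2\sin t$. Each entry is stationary, with correlation function
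$$\rho(\tau)=\sum_jw_j^2\cos\Omega_j\tau=1-\tau^2/2+O(\tau^4).$$

**Assumption 2.** As $n\to\infty$, the ratio $p/n$ converges to some $\alpha>2$.

The condition $\alpha>2$ keeps the feasible set bounded. We write *w.h.p.* when a probability tends to one as $n\to\infty$ with all other parameters fixed. The constants $C$, those hidden in $\lesssim$ and $\asymp$, and the thresholds implied by "small" depend only on $\alpha$ and $\rho$. In particular, they are uniform in $m$.

Let $\mathcal X_\varepsilon(t)$ be the set of feasible points whose objective is within $\varepsilon$ of the optimum at time $t$. An *$\varepsilon$-tracker* is any curve with $z(t)\in\mathcal X_\varepsilon(t)$ for all $t\in[0,T]$. It may depend on all the data, past and future. Its *mean speed* is its length divided by $T$.

The trackers that we construct come from the barrier function
$$\Phi(x,t)=f_0(x,t)+\frac1n\sum_{i=1}^p\varphi\big(1-a_i(t)^Tx\big),\qquad \varphi(s)=-\mu\log s+\delta^2e^{-s/\delta}, \tag{2}$$
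where $\mu\in(0,1]$ and $\delta\in[0,1]$. For $\delta=0$ the exponential term is omitted, which gives the barrier of [1] with parameter $c=n/\mu$. We hold the parameters constant in order to measure the cost of a given accuracy. The dynamics of [1], with gain $P\succ0$, are
$$\dot x=-\nabla_{xx}^{-1}\Phi\,\big(P\nabla_x\Phi+\nabla_{xt}\Phi\big). \tag{3}$$
Along (3) we have $\frac{d}{dt}\nabla_x\Phi=-P\nabla_x\Phi$. Its steady state is therefore the *barrier trajectory* $x(t)=\arg\min_x\Phi(x,t)$, which is the solution started at the minimizer of $\Phi(\cdot,0)$.

## III. Speed of Time-Varying Interior Point Methods

We first compute the limiting motion of a barrier trajectory. We then let the barrier vanish to describe the optimal trajectory. Finally, we compare barrier trajectories with arbitrary trackers.

### A. Barrier Trajectories

Put $\ell=-\varphi'$. At the minimizer $x$ of $\Phi$, the slacks $s=\mathbf 1-Ax$ and multipliers $\lambda=\ell(s)$ satisfy
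$$mx+A^*\lambda=b. \tag{4}$$
By convexity, every $z$ satisfies
$$f_0(z,t)\ge f_0(x,t)+\langle\lambda,\mathbf 1-Az\rangle-\langle\lambda,s\rangle. \tag{5}$$
In particular, the optimality gap of $x$ is at most $\langle\lambda,s\rangle$.

For $\chi>0$, the map $s\mapsto y=\chi\ell(s)-s$ is a decreasing bijection from $(0,\infty)$ onto $\mathbb R$. Define
$$\psi_\chi(y)=\chi\ell(s),\qquad\text{so that}\qquad s=\psi_\chi(y)-y,\qquad \psi_\chi'(y)=\frac{\chi\varphi''(s)}{1+\chi\varphi''(s)}\in(0,1). \tag{6}$$
Since $\varphi''$ decreases, $\psi_\chi$ is convex. It is a smoothing of $y_+$, of the kind used for complementarity problems [20]. In the variable $y=\lambda-s$, the optimality conditions become
$$E_1(x,y):=mx+A^*\psi_1(y)-b=0,\qquad E_2(x,y):=Ax+\psi_1(y)-y-\mathbf 1=0. \tag{7}$$

Given constants $C_0$ and $\eta$, call $(A,b)$ *regular* if $|b|<2$ and
$$\|A\xi\|<C_0,\qquad \min\big\{\|(A\xi)_+\|,\ \|(A\xi)_{S^c}\|,\ |A^*\nu|\big\}>1/C_0 \tag{8}$$
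whenever $|\xi|=1$, $|S|\le\eta n$, and $\nu$ is supported on $S$ with $\|\nu\|=1$. Regular data form an open set.

**Lemma 1.** *There are $C_0$ and $\eta\in(0,1/4]$, depending only on $\alpha$, for which the following statements hold.*

*(a) W.h.p. the data are regular for all $t\in[0,T]$, and the first two time derivatives of $b$ and $A/\sqrt n$ have operator norm at most $C$.*

*(b) For regular data, (7) has a unique solution, and $|x|+\|\lambda\|+\|s\|\le C$.*

*(c) For regular data and every $(\hat x,\hat y)$ with $\|\hat y\|\le M$,*
$$|\hat x-x|+\|\hat y-y\|\le L\big(|E_1(\hat x,\hat y)|+\|E_2(\hat x,\hat y)\|\big),$$
*where $L$ depends only on $\alpha,M,\mu,\delta$.*

*Proof:* See Appendix A. ∎

From now on $L$ denotes constants that may depend on the barrier but not on $n$. Because of this dimension-free stability, Gaussian integration by parts reduces (7) to scalar equations.

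**Lemma 2.** *Fix $m,\mu,\delta$. Every sequence of dimensions tending to infinity has a subsequence along which the following limits hold in probability at each fixed $t$.*

*(a) We have $|x|\to r$ and $b^Tx\to\chi$, for constants $0<\chi\le r\le C$. With $Y=rG-1$ and $\psi=\psi_\chi$,*
$$m\chi+\alpha\,\mathbb E\psi'(Y)=1,\qquad \chi^2+\alpha\,\mathbb E\psi(Y)^2=r^2. \tag{9}$$
*The empirical distribution of the pairs $(\lambda_i,s_i)$ converges weakly to the law of $(\psi(Y)/\chi,\ \psi(Y)-Y)$.*

*(b) Let $\mathbb E_w$ denote expectation over jointly Gaussian copies $Y,\tilde Y$ with correlation $1-w$, and put*
$$D(\omega)=\int_0^\omega\big(1-\alpha\,\mathbb E_w[\psi'(Y)\psi'(\tilde Y)]\big)\,dw. \tag{10}$$
*If $\rho=\rho(\tau)\in(0,1)$, then $|x(t+\tau)-x(t)|^2\to\Delta(\tau)$, where*
$$\Delta(\tau)=2r^2\Big(1-\frac{1-\omega}{\rho}\Big),\qquad \rho^2D(\omega)=(1-\rho^2)(1-\omega). \tag{11}$$
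*The second equation has a unique root $\omega\in(0,1)$.*

*Proof:* See Appendix B. ∎

Lemma 2 describes chords of the trajectory. The next lemma shows that no additional length is hidden at time scales that vanish with $n$.

**Lemma 3.** *Along the same subsequence, $\int_0^T(|\dot x(t)|-v)^2dt\to0$ in probability, where*
$$v^2=r^2\Big(\frac2\Gamma-1\Big),\qquad \Gamma=m\chi+\alpha\,\mathbb E\big[\psi'(Y)(1-\psi'(Y))\big]\in(0,1]. \tag{12}$$

*Proof:* See Appendix C. ∎

The factor $\psi'(1-\psi')$ is small for constraints that are firmly active or firmly inactive. When $m=0$, the speed is thus determined by the fraction of constraints in transition between these two states.

### B. The Optimal Trajectory

Removing the barrier amounts to replacing $\psi(y)$ by $y_+$.

**Lemma 4.** *For $\psi(y)=y_+$, system (9) has a unique nonnegative solution $(r_m,\chi_m)$, and $r_m\asymp\chi_m\asymp1$. As $(\mu,\delta)\to0$, every pair $(r,\chi)$ from Lemma 2 tends to $(r_m,\chi_m)$, uniformly in $m$. The limiting distribution and the value $\Delta(\tau)$ in Lemma 2 tend to those computed from $r_m$, $\chi_m$ and $\psi(y)=y_+$.*

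*Proof:* See Appendix D. ∎

To pass from barrier trajectories to $x^\star$, and later to arbitrary trackers, we need to know that all nearly optimal points are close to each other.

**Lemma 5.** *For each fixed $t$ and small $\varepsilon>0$, w.h.p. $\operatorname{diam}\mathcal X_\varepsilon(t)\le C_1\varepsilon^{1/3}$, where $C_1$ depends only on $\alpha$.*

*Proof:* See Appendix E. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\rho(\tau)\in(0,1)$. Then $|x^\star(t+\tau)-x^\star(t)|^2$ converges in probability to the value $\Delta_\star(\tau)$ given by (11) with $r=r_m$ and*
$$D(\omega)=m\chi_m\omega+\frac{\alpha}{2\pi}\int_0^\omega\!\!\int_0^{\arccos(1-w)}\exp\Big(-\frac{1}{r_m^2(1+\cos u)}\Big)\,du\,dw. \tag{13}$$
*For small $\tau>0$,*
$$\sqrt{\Delta_\star(\tau)}\asymp\min\{\tau^{2/3},\ \tau/\sqrt m\}. \tag{14}$$
*For $m=0$, the radius $r_0$ solves $\alpha\,\mathbb P(r_0G>1)=1$, and as $\tau\to0$,*
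$$\sqrt{\Delta_\star(\tau)}\sim\sqrt2\,r_0\,\kappa^{-1/3}\,\tau^{2/3},\qquad \kappa=\frac{\sqrt2\,\alpha}{3\pi}\,e^{-1/(2r_0^2)}.$$

*Proof:* For $\delta=0$, inequality (5) bounds the gap of $x(t)$ by $p\mu/n$. Lemma 5 then gives $|x(t)-x^\star(t)|\le C\mu^{1/3}$ w.h.p. Letting $\mu\to0$ and using Lemmas 2 and 4 proves the convergence, with $\psi'(y)=1_{\{y>0\}}$ in (10).

For standard normals with correlation $\varrho$, the derivative of $\mathbb P(G>\theta,\tilde G>\theta)$ with respect to $\varrho$ is
$$\frac{e^{-\theta^2/(1+\varrho)}}{2\pi\sqrt{1-\varrho^2}}.$$
Integrating from $1-w$ to $1$ with $\theta=1/r_m$, and using (9), gives (13).

Hence $D(\omega)\asymp m\omega+\omega^{3/2}$ on $[0,1]$. Since $1-\rho^2\sim\tau^2$, equation (11) yields $\omega\asymp\min\{\tau^{4/3},\tau^2/m\}$. Also $D(\omega)\le\omega$ by (10), so (11) implies $\omega\ge1-\rho^2$. It follows that $r_m^2\omega\le\Delta_\star\le2r_m^2\omega/\rho$, which proves (14). For $m=0$ we have $D(\omega)\sim\kappa\omega^{3/2}$, so $\omega\sim(\tau^2/\kappa)^{2/3}$ and $\Delta_\star\sim2r_0^2\omega$. ∎

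For example, with $m=0$ and four constraints per variable, the optimal point moves about $2.68\,\tau^{2/3}$ in a short time $\tau$. The limiting trajectory has no velocity at any time, although the data are analytic.

### C. Speed Versus Accuracy

It remains to evaluate $\Gamma$ and the gap for two choices of the barrier.

**Lemma 6.** *For small $\mu$, the following statements hold for every subsequence in Lemma 2.*

*(a) If $\delta=0$, then $\Gamma\asymp m+\sqrt\mu$, and w.h.p. the gap of $x(t)$ is $\asymp\mu$ throughout $[0,T]$.*

*(b) If $\delta=\mu^{1/3}$, then $\Gamma\gtrsim m+\mu^{1/3}$, and w.h.p. $\langle\lambda,s\rangle\le C_2\mu$ throughout $[0,T]$, where $C_2$ depends only on $\alpha$.*

*Proof:* See Appendix F. ∎

We can now state the main result.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $m\in[0,1]$, and let $\varepsilon>0$ be small. W.h.p. the following statements hold.*

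*(i) Every $\varepsilon$-tracker has mean speed $\gtrsim(m+\varepsilon^{1/3})^{-1/2}$.*

*(ii) The logarithmic barrier trajectory, with $\mu=\varepsilon$ and $\delta=0$, has gap $\asymp\varepsilon$ and mean speed $\asymp(m+\varepsilon^{1/2})^{-1/2}$.*

*(iii) The barrier trajectory with $\mu=\varepsilon/C_2$ and $\delta=\mu^{1/3}$ is a strictly feasible $\varepsilon$-tracker. Its mean speed and root-mean-square speed are both $\lesssim(m+\varepsilon^{1/3})^{-1/2}$.*

*Proof:* By (12), $v\asymp\Gamma^{-1/2}$. Lemmas 3 and 6 and inequality (5) give (ii) and (iii) along every subsequence in Lemma 2, with the same constants. Every sequence of dimensions contains such a subsequence, so (ii) and (iii) hold w.h.p.

For (i), put $\tau=K\varepsilon^{1/3}(m+\varepsilon^{1/3})^{1/2}$ with $K\ge1$. Both terms in (14) are at least $K^{2/3}\varepsilon^{1/3}$. Choose the constant $K$ so that $\sqrt{\Delta_\star(\tau)}\ge4C_1\varepsilon^{1/3}$.

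Apply Theorem 1 and Lemma 5 at the times $0,\tau,2\tau,\dots$ in $[0,T]$, whose number does not depend on $n$. W.h.p. consecutive optimal points are at least $3C_1\varepsilon^{1/3}$ apart, and every $\varepsilon$-tracker is within $C_1\varepsilon^{1/3}$ of them at these times. Its length is therefore at least $\lfloor T/\tau\rfloor C_1\varepsilon^{1/3}$, which proves (i). ∎

The roughness in Theorem 1 also limits what high-order prediction can achieve.

**Corollary 1.** *Let $m=0$ and fix $d\ge0$. There is $C_d$ such that, for $\varepsilon<1/C_d$, w.h.p. every $\varepsilon$-tracker made of polynomial pieces of degree at most $d$ has at least $T\varepsilon^{-1/2}/C_d$ pieces.*

*Proof:* See Appendix G. ∎

**Remark 1.** The two barriers spend their gap differently. The logarithm makes every constraint contribute $\lambda_is_i=\mu$, but places only a fraction $\sqrt\mu$ of them in transition. The exponential term places a fraction $\delta$ in transition, and charges about $\delta^2$ essentially to those constraints alone. At gap $\varepsilon$, the two fractions are $\varepsilon^{1/2}$ and $\varepsilon^{1/3}$.

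**Remark 2.** System (3) uses only the current data and their first time derivatives. By Theorem 2, knowing the entire future reduces the necessary speed by at most a constant factor. Also, $x^\star$ is an $\varepsilon$-tracker for every $\varepsilon$. For $m=0$ its length therefore tends to infinity in probability, and exact tracking is impossible at any speed independent of the dimension.

## IV. Conclusions

For large Gaussian programs, the least speed at which a gap $\varepsilon$ can be maintained is of order $(m+\varepsilon^{1/3})^{-1/2}$. For linear programs this reflects an optimal trajectory with exponent $2/3$. The logarithmic barrier then exceeds the least speed by a factor of order $\varepsilon^{-1/12}$, and the barrier (2) removes this factor. The proofs use Gaussian data and take $n\to\infty$ before $\varepsilon\to0$. They do not cover other distributions, accuracies that shrink with $n$, or the cost of discretizing (3).

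## Appendix

### A. Proof of Lemma 1

*(a)* At a fixed time, $|b|\to1$ and w.h.p. $A/\sqrt n$ has bounded operator norm. Applying (G) to the nonnegative vectors with $\|\nu\|=1$ gives
$$\min_{|\xi|=1}\|(A\xi)_+\|\ge\sqrt{\alpha/2}-1-o(1).$$

The smallest singular value of an $N\times d$ standard Gaussian matrix, $N\ge d$, is at least $\sqrt N-\sqrt d-\sqrt n/10$, except with probability $e^{-n/200}$. This is (G) for the full sphere. For a fixed $S$ with $|S|\le n/4$, the last two quantities in (8) therefore exceed $1/5$, except with probability $2e^{-n/200}$. For small $\eta$ there are at most $e^{n/400}$ sets with $|S|\le\eta n$, so a union bound applies.

The derivative bounds hold because the data are finite combinations of fixed Gaussian arrays. Conditions (8) survive a small perturbation of $A/\sqrt n$ in operator norm, at the price of a larger $C_0$. It thus suffices to check them on a time grid whose size does not depend on $n$.

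*(b)* Every feasible $z$ has $\|(Az)_+\|\le\sqrt{p/n}$, so $|z|\le C$. The strictly convex function $\Phi$ therefore has a unique minimizer, and $|x|+\|s\|\le C$. Since $s\ell(s)\le\mu+\delta^2$, equation (4) gives
$$\langle\lambda,\mathbf 1\rangle=\langle\lambda,s\rangle+(b-mx)^Tx\le C.$$
Hence $\lambda_i\le C/\eta$ outside a set $S$ with $|S|\le\eta n$. By (8),
$$\|\lambda_S\|\le C_0|A^*\lambda_S|\le C_0\big(|b-mx|+C_0\|\lambda_{S^c}\|\big)\le C.$$

*(c)* Put $\xi=\hat x-x$ and $\zeta=\hat y-y$. Write $\psi_1(\hat y)-\psi_1(y)=d\zeta$ entrywise, where $d_i\in(0,1)$ is an intermediate value of $\psi_1'$. The residuals at $(\hat x,\hat y)$ satisfy
$$m\xi+A^*(d\zeta)=E_1,\qquad A\xi-(1-d)\zeta=E_2.$$
Let $e=|E_1|+\|E_2\|$ and $N=|\xi|+\|\zeta\|$. Then
$$m|\xi|^2+\langle d\zeta,(1-d)\zeta\rangle=\xi^TE_1-\langle d\zeta,E_2\rangle\le eN.$$
By Markov's inequality, $|y_i|+|\hat y_i|\le L$ outside a set $S$ with $|S|\le\eta n$. For those indices $d_i(1-d_i)\ge1/L$, so $\|\zeta_{S^c}\|\le L\sqrt{eN}$. Conditions (8) now give, in turn,
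$$|\xi|\le C_0(\|\zeta_{S^c}\|+e),\qquad \|(1-d)\zeta\|\le C_0|\xi|+e,\qquad \|(d\zeta)_S\|\le C_0\big(e+|\xi|+C_0\|\zeta_{S^c}\|\big).$$
Thus $N\le L(\sqrt{eN}+e)$, which implies $N\le Le$ with a larger $L$. ∎

### B. Proof of Lemma 2

*Concentration.* Put $g=\sqrt n\,b$, so that $(A,g)$ is standard Gaussian. Insert the solution for one set of regular data into the equations for another. Lemma 1 gives
$$|x-\tilde x|+\|y-\tilde y\|\le Ln^{-1/2}\big(\|A-\tilde A\|_{\rm op}+|g-\tilde g|\big). \tag{15}$$
The same bound holds for $\lambda$ and $s$. By Kirszbraun's theorem and projection onto a ball, $x$ extends from the regular set to a bounded, $Ln^{-1/2}$-Lipschitz function $X(A,g)$. Its Jacobian has rank at most $n$, so $|\nabla X|\le L$.

From here on, tildes denote values at time $t+\tau$. By the Poincaré inequality, $|X|^2$, $b^TX$ and $X^T\tilde X$ have variances $O(1/n)$. Along a subsequence they converge in probability to constants $r^2$, $\chi$ and $q$. We will show that $r,\chi,\rho$ determine $q$, so one subsequence serves for all $\tau$.

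*Gaussian approximation of each row.* Let $X_i$ be the expectation of $X$ over the row $a_i$ alone. Apply the Poincaré inequality and (S) to $X-X_i$ as a function of $a_i$, and sum over $i$:
$$\sum_i\mathbb E|X-X_i|^2\le L^2,\qquad \sum_i\mathbb E\big(a_i^TX-\operatorname{div}_{a_i}X-a_i^TX_i\big)^2\le2L^2. \tag{16}$$
On the regular set put $W=\operatorname{diag}\varphi''(s)$, $H=mI+A^*WA$ and $\hat\chi=\operatorname{tr}(H^{-1})/n$. Differentiating (4) gives
$$\operatorname{div}_{a_i}x=-\hat\chi\lambda_i-\frac1n(WAH^{-1}x)_i,\qquad \operatorname{div}_g x=\sqrt n\,\hat\chi .$$
The vector $WAH^{-1}x$ is the derivative of $\lambda$ with respect to $b$ in the direction $x$. By (15), $\|WAH^{-1}x\|\le L$. Applying (S) in the variable $g$ gives $b^Tx-\hat\chi\to0$, so $\hat\chi\to\chi$.

All but $\eta n$ multipliers are at most $C/\eta$, and their weights $\varphi''(s_i)$ are at most $L$. Hence at least $(1-\eta)n$ eigenvalues of $H$ are at most $L$, and $\chi>0$. Since $|b|\to1$, we also have $\chi\le r$.

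Put $Y_i=a_i^TX_i-1$ and $\mathbf Y=(Y_i)$. Then (16) shows that $\|\chi\lambda-s-\mathbf Y\|\to0$. Because $\psi$ is 1-Lipschitz,
$$\|\chi\lambda-\psi(\mathbf Y)\|\to0,\qquad \|s-\psi(\mathbf Y)+\mathbf Y\|\to0. \tag{17}$$
Write $A=\rho\tilde A+\sqrt{1-\rho^2}A^\circ$, where $A^\circ$ is standard Gaussian and independent of $(\tilde A,\tilde g)$. By (16), $\sum_i\mathbb E(a_i^{\circ T}(\tilde X-\tilde X_i))^2\le L^2$. With $U_i=a_i^T\tilde X_i$, we obtain
$$\|A\tilde x-\mathbf U+\rho\,\psi(\tilde{\mathbf Y})\|\to0. \tag{18}$$
The same decomposition of $b$ gives $b^T\tilde x\to\rho\chi$.

Condition on all the data at the two times except $(a_i,\tilde a_i)$. Then $(Y_i,\tilde Y_i,U_i,a_i^Tb)$ is Gaussian with mean $(-1,-1,0,0)$. By (16), on average over $i$, the variances of $Y_i$ and $\tilde Y_i$ tend to $r^2$. The covariances of $Y_i$ with $\tilde Y_i$, $U_i$ and $a_i^Tb$ tend to $\rho q$, $q$ and $\chi$, respectively.

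The empirical average of a bounded Lipschitz function of $(\lambda_i,s_i)$ concentrates by (15), and (17) identifies the limit of its mean. This proves the claim about the empirical distribution.

*Scalar equations.* Take the inner product of (4) with $b$ and with $\tilde x$, and substitute (17) and (18). In probability,
$$\langle\psi(\mathbf Y),Ab\rangle\to\chi(1-m\chi),\qquad \langle\psi(\mathbf Y),\mathbf U-\rho\psi(\tilde{\mathbf Y})\rangle\to\chi(\rho\chi-mq).$$
The left sides have bounded second moments, so their expectations have the same limits. Gaussian integration by parts evaluates these expectations. The first relation becomes $\alpha\mathbb E\psi'(Y)=1-m\chi$, and the second then becomes
$$q=\rho\big(\chi^2+\alpha\,\mathbb E_\omega[\psi(Y)\psi(\tilde Y)]\big),\qquad 1-\omega:=\rho q/r^2. \tag{19}$$
The argument also applies at $\tau=0$, where it gives the second equation of (9).

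Gaussian interpolation gives $\frac d{dw}\mathbb E_w[\psi(Y)\psi(\tilde Y)]=-r^2\mathbb E_w[\psi'(Y)\psi'(\tilde Y)]$. Hence (19) reads $q=\rho r^2(1-\omega+D(\omega))$. Together with $\Delta=2(r^2-q)$, this is (11).

By Cauchy–Schwarz and (9), $D'\ge1-\alpha\mathbb E\psi'(Y)^2=\Gamma>0$. The function $\rho^2D(\omega)-(1-\rho^2)(1-\omega)$ is therefore strictly increasing on $[0,2]$. It is negative at $0$ and positive at $1$, so the root is unique and lies in $(0,1)$. ∎

### C. Proof of Lemma 3

We work on the event of Lemma 1(a) for the horizon $T+1$. On it, (15) gives $|\dot x|+\|\dot y\|\le L$.

At a fixed time, $(\dot A,\dot g)$ is standard Gaussian and independent of $(A,g)$. Given regular $(A,g)$, the vector $\dot y$ is a linear function of $(\dot A,\dot g)$, with Euclidean operator norm at most $L$ by (15). Each $\dot y_i$ is thus conditionally a centered Gaussian of variance at most $L^2$. Consequently $R_n:=(n^{-1}\sum_i\dot y_i^4)^{1/2}$ is bounded in probability, uniformly in $n$.

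The function $\psi_1''=|\varphi'''|/(1+\varphi'')^3$ is at most $2\mu^{-1/2}+\delta^{-1}$, where the last term is absent if $\delta=0$. By Taylor's formula, the point $(x+\tau\dot x,\ y+\tau\dot y)$ has residual at most $L\tau^2(1+R_n)$ in equations (7) at time $t+\tau$. Lemma 1(c) gives
$$\Big|\,|\dot x(t)|-\frac{|x(t+\tau)-x(t)|}{\tau}\Big|\le L\tau(1+R_n).$$
Since $D'\ge D'(0)=\Gamma$, equation (11) gives $\omega\sim\tau^2/\Gamma$, and hence $\Delta(\tau)/\tau^2\to v^2$.

Letting $n\to\infty$ and then $\tau\to0$ shows that $|\dot x(t)|\to v$ in probability. The bound $|\dot x|\le L$ and dominated convergence give the integrated statement. ∎

### D. Proof of Lemma 4

Define
$$\pi(r)=\alpha\,\mathbb P(rG>1),\qquad \gamma(r)=r^2-\alpha\,\mathbb E(rG-1)_+^2 .$$
Integration by parts gives $\gamma'(r)=2r(1-\pi(r))$. The function $\pi(r)$ increases from $0$ to $\alpha/2>1$, so it equals one at a unique point $\bar r$. The function $\gamma$ increases from zero on $[0,\bar r]$ and decreases afterwards.

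For $\psi(y)=y_+$, system (9) says that $\chi=\sqrt{\gamma(r)}$ and
$$m\sqrt{\gamma(r)}+\pi(r)=1. \tag{20}$$
Any solution has $r\le\bar r$. On $[0,\bar r]$, the left side increases strictly from zero to a value of at least one. There is thus a unique root $r_m$. It is continuous in $m$ and lies in $[r_1,\bar r]$, so $r_m\asymp\chi_m\asymp1$.

By (6),
$$0\le\psi_\chi(y)-y_+=\min\{\chi\ell(s),s\}\le\sqrt{\chi(\mu+\delta^2)}.$$
As $\chi\le C$, the convex functions $\psi_\chi$ converge uniformly to $y_+$. Their derivatives therefore converge to $1_{\{y>0\}}$, uniformly outside any neighborhood of zero.

For every $r\ge0$ we have $\mathbb P(rG=1)=0$. Each limit point of $(m,r,\chi)$ as $(\mu,\delta)\to0$ therefore solves the limiting system. Compactness and uniqueness give convergence uniformly in $m$. The distribution in Lemma 2(a) and the function $D$ converge by dominated convergence. Strict monotonicity then gives convergence of the root in (11). ∎

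### E. Proof of Lemma 5

Put $k=\varepsilon^{1/3}$, and let $K\ge1$ be a constant chosen below. If $m>k/K$, strong convexity gives $|z-x^\star|^2\le2\varepsilon/m\le2Kk^2$ on $\mathcal X_\varepsilon$. We may therefore assume $m\le k/K$.

Let $x$ minimize the barrier function with $\delta=0$ and $\mu=\mu_n$. By Lemmas 2 and 4, we can let $\mu_n\to0$ so slowly that the empirical distribution of $(\lambda_i,s_i)$ converges in probability to the law of
$$(Y_+/\chi_m,\ Y_-),\qquad Y=r_mG-1.$$
The bounds in Lemma 1(b) do not depend on $\mu$, and $\langle\lambda,s\rangle\to0$. By (5), for large $n$,
$$\langle\lambda,\mathbf 1-Az\rangle\le2\varepsilon\qquad\text{for all }z\in\mathcal X_\varepsilon. \tag{21}$$

*Step 1: conditioning on the minimizer.* For $A$ of full column rank, the map
$$x\mapsto b=mx+A^*\ell(\mathbf 1-Ax)$$
is injective on $\{Ax<\mathbf 1\}$ and has Jacobian $H\succ0$. Its image is the set of $b$ for which a minimizer exists. On that event, a change of variables shows that $(A,x)$ has density proportional to
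$$1_{\{Ax<\mathbf 1\}}\exp\Big(-\frac{|A|^2}2-\frac n2|mx+A^*\lambda|^2\Big)\det H .$$

Condition on $x$ and $u=Ax$, which determine $s$, $\lambda$ and $W$. Let the columns of $Q$ be an orthonormal basis of $x^\perp$, and put $B=AQ$. The conditional density of $B$ is proportional to
$$\exp\Big(-\frac{|B|^2}{2}-\frac{|B^T\lambda|^2}{2n}\Big)\det H.$$
Let $\mathbb P_0$ be the law obtained by dropping the determinant. Under $\mathbb P_0$ we have $B=(I+\lambda\lambda^T/n)^{-1/2}B_0$, with $B_0$ standard Gaussian. In particular, $\nu^TB=\nu^TB_0$ whenever $\nu\perp\lambda$.

Expand $\det H$ in principal minors of $A^*WA$ in the basis $(x/|x|,Q)$, and apply the Cauchy–Binet formula. This writes $\det H$ as a nonnegative combination of squared minors of $[\,u/|x|,\ B\,]$, including the empty minor.

Under $\mathbb P_0$, each of these minors has independent, identically distributed centered Gaussian columns and at most one fixed column. Whiten the Gaussian columns and rotate the fixed column onto an axis. The minor is then a constant times the determinant of a standard Gaussian matrix of some order $j\le n-1$.

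The square of that determinant is a product of independent chi-square variables with $1,\dots,j$ degrees of freedom. Its second moment is $(j+1)(j+2)/2\le n^2$ times its squared mean. Minkowski's inequality gives $(\mathbb E_0(\det H)^2)^{1/2}\le n\,\mathbb E_0\det H$. By Cauchy–Schwarz, every event $\mathcal F$ satisfies
$$\mathbb P(\mathcal F\mid x,u)\le n\,\mathbb P_0(\mathcal F)^{1/2}. \tag{22}$$

*Step 2: a large family of test vectors.* Put $\beta=K/k$ and
$$\mathcal V=\big\{\nu:\ \|\nu\|=1,\ \ \nu\perp\lambda,\ \ \nu\perp u,\ \ \nu\ge-2\beta\lambda,\ \ \langle\nu,s\rangle\le Ck^2\big\}.$$
This set depends only on $(x,u)$. Let $h\in\mathbb R^p$ be an independent standard Gaussian vector. We claim that, for some $c_2>0$ depending only on $\alpha$, w.h.p. $\mathcal V$ is nonempty and
$$\mathbb E_h\max_{\nu\in\mathcal V}\langle\nu,h\rangle\ge1+c_2k. \tag{23}$$

Start from
$$\nu^0_i=1_{\{s_i\le k\}}\max\{h_i,-\beta\lambda_i\},$$
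which satisfies $\langle\nu^0,h\rangle\ge\|\nu^0\|^2$. Let $I_1=\{i:1\le\lambda_i\le2\}$ and $I_2=\{i:3\le\lambda_i\le4\}$.

All the averages below converge in probability to the corresponding integrals. Indeed, their variances given the data are $O(1/n)$. Their conditional means are averages of functions of $(\lambda_i,s_i)$ with at most linear growth, continuous almost everywhere for the limiting law, and $\|\lambda\|+\|s\|\le C$.

The density of $Y$ is bounded above, and is bounded below on each fixed compact interval. Also $\alpha\mathbb P(Y>0)=1-m\chi_m$. Therefore
$$\lim\|\nu^0\|^2\ \ge\ 1-m\chi_m-\alpha\,\mathbb E\big[h_1^2\,1_{\{0<Y<\chi_m|h_1|/\beta\}}\big]+\frac\alpha2\,\mathbb P(-k\le Y<0).$$
The two subtracted terms total at most $Ck/K$, and the last term is $\gtrsim k$. Fix $K$ so large that the limit is at least $1+c_1k$, for some $c_1>0$.

Next use $\max\{h_i,-\beta\lambda_i\}=h_i+(-h_i-\beta\lambda_i)_+$. The same density bounds show that $\langle\nu^0,s\rangle$ has a limit of size $O(k^2)$. They also show that the inner products of $\nu^0$ with $u=\mathbf 1-s$, $\lambda$, $\mathbf 1_{I_1}$ and $\mathbf 1_{I_2}$ have limits of size $O(k)$.

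For $j=1,2$, the pair $(\langle\mathbf 1_{I_j},u\rangle,\langle\mathbf 1_{I_j},\lambda\rangle)$ tends to $(P_j,P_j\bar\lambda_j)$, where $P_j\asymp1$, $\bar\lambda_1\in[1,2]$ and $\bar\lambda_2\in[3,4]$. The matrix formed by these two pairs has a bounded inverse. W.h.p. we can thus choose $e_1,e_2=O(k)$ so that
$$\nu=\nu^0-e_1\mathbf 1_{I_1}-e_2\mathbf 1_{I_2}$$
is orthogonal to $u$ and $\lambda$. For small $k$, w.h.p. this vector satisfies
$$\nu\ge-2\beta\lambda,\qquad \langle\nu,s\rangle\le Ck^2,\qquad \big|\|\nu\|^2-\|\nu^0\|^2\big|\le Ck^2,\qquad \langle\nu,h\rangle\ge\|\nu\|^2-Ck^2 .$$
In particular, $\|\nu\|\ge1$, so $\nu/\|\nu\|\in\mathcal V$. Moreover, $\langle\nu,h\rangle/\|\nu\|\ge1+2c_2k$ for some $c_2>0$. Given the data, the maximum in (23) has variance at most $1/n$ by the Poincaré inequality. This proves (23).

*Step 3: applying the test vectors.* Combine (G), (22) and (23). The conditional failure probability is at most $n$ times an exponentially small quantity. Hence w.h.p., for every $\xi_\perp\perp x$, there is $\nu\in\mathcal V$ with
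$$\langle\nu,A\xi_\perp\rangle\ge\tfrac12c_2k\,|\xi_\perp|.$$

Let $z\in\mathcal X_\varepsilon$. Write $z-x=\theta x+\xi_\perp$ and $s^z=\mathbf 1-Az\ge0$. Since $\nu\perp Ax$, inequality (21) gives
$$\tfrac12c_2k\,|\xi_\perp|\le\langle\nu,s\rangle-\langle\nu,s^z\rangle\le Ck^2+2\beta\langle\lambda,s^z\rangle\le Ck^2+4K\varepsilon/k .$$
Thus $|\xi_\perp|\le Ck$.

Finally, $\mathbf 1_{I_1}\le\lambda$, so $|\langle\mathbf 1_{I_1},A(z-x)\rangle|\le\langle\lambda,s+s^z\rangle\le3\varepsilon$. As $\langle\mathbf 1_{I_1},Ax\rangle\to P_1\asymp1$, it follows that $|\theta|\le C(\varepsilon+|\xi_\perp|)$. Therefore $|z-x|\le Ck$ for all $z\in\mathcal X_\varepsilon$. ∎

### F. Proof of Lemma 6

By Lemma 4, $r\asymp\chi\asymp1$. The density $f$ of $Y$ is therefore bounded above, and bounded below on each fixed compact interval. The substitution $y=\chi\ell(s)-s$ has $|dy|=(1+\chi\varphi''(s))\,ds$, and gives
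$$\Gamma=m\chi+\alpha\int_0^\infty f(\chi\ell(s)-s)\,\frac{\chi\varphi''(s)}{1+\chi\varphi''(s)}\,ds. \tag{24}$$
By (15), $f_0(x(t),t)$ and $\langle\lambda,s\rangle$ are w.h.p. Lipschitz in $t$ with a constant independent of $n$. Their convergence at fixed times is therefore uniform on $[0,T]$.

*(a)* The fraction in (24) equals $\chi\mu/(s^2+\chi\mu)$, whose integral is $\frac\pi2\sqrt{\chi\mu}$. This gives the upper bound on $\Gamma$. The interval $[\sqrt\mu,2\sqrt\mu]$ gives the lower bound.

The gap is at most $p\mu/n$ by (5). For the reverse inequality, put $J(r)=\sqrt{\gamma(r)}-mr^2/2$ on the interval where $\gamma>0$. Then
$$J'(r)=\frac{r}{\sqrt{\gamma(r)}}\Big(1-\pi(r)-m\sqrt{\gamma(r)}\Big).$$
By the discussion of (20), $J$ attains its maximum at $r_m$.

Lemma 2 gives $-f_0(x(t),t)\to\chi-mr^2/2$. The upper bound on the gap holds for arbitrarily small barrier weights, so by Lemma 4 the optimal value converges to $-J(r_m)$, uniformly on $[0,T]$.

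For $y>0$ we have $\psi(y)^2-y^2\ge(\psi(y)-y)\psi(y)=\chi\mu$. By (9),
$$\gamma(r)-\chi^2\ge\alpha\chi\mu\,\mathbb P(Y>0)\gtrsim\mu.$$
The limiting gap is $J(r_m)-J(r)+\sqrt{\gamma(r)}-\chi$, which is therefore $\gtrsim\mu$.

*(b)* Here $\mu=\delta^3$. On $[\delta,2\delta]$ we have $\varphi''\ge e^{-2}$ and $|\chi\ell(s)-s|\le C\delta$. Hence (24) gives $\Gamma\gtrsim m+\delta$.

By Lemma 2, $\langle\lambda,s\rangle$ converges to $\alpha\delta^3+\alpha\,\mathbb E[\delta\sigma e^{-\sigma/\delta}]$, where $\sigma=\psi(Y)-Y$. The event $\sigma\le\delta^2$ contributes at most $\delta^3$ to the expectation. Since $\varphi''(s)\le1+\delta^3/s^2$, the remainder is at most
$$C\int_{\delta^2}^\infty\delta s\,e^{-s/\delta}\Big(1+\frac{\delta^3}{s^2}\Big)ds\le C\int_0^\infty(\delta s+\delta^2)e^{-s/\delta}ds=2C\delta^3 .$$
Thus the limit of $\langle\lambda,s\rangle$ is $\lesssim\mu$. ∎

### G. Proof of Corollary 1

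Let $e_j=(-1)^j\binom{d+1}j$ for $0\le j\le d+1$. These weights sum to zero. By Theorem 1, in probability,
$$\Big|\sum_je_j\,x^\star(t+j\tau)\Big|^2\to-\frac12\sum_{j\ne l}e_je_l\,\Delta_\star(|j-l|\tau).$$
The function $|u|^{4/3}$ is a positive multiple of $\int_0^\infty(1-\cos u\xi)\,\xi^{-7/3}d\xi$. As $\tau\to0$, the right side divided by $\tau^{4/3}$ therefore tends to a positive multiple of
$$\int_0^\infty|1-e^{\mathrm i\xi}|^{2d+2}\,\xi^{-7/3}\,d\xi>0.$$

Take $\tau=K_d\sqrt\varepsilon$ with $K_d$ large. W.h.p. the finite difference then has norm greater than $2^{d+1}C_1\varepsilon^{1/3}$. The same finite difference vanishes on polynomials of degree at most $d$. By Lemma 5, no $\varepsilon$-tracker can be such a polynomial on $[t,t+(d+1)\tau]$. Applying this to $\lfloor T/((d+2)\tau)\rfloor$ disjoint intervals proves the claim. ∎
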